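Claude

*Autonomous unpublished manuscript*

UDC 518.12

# A SHORT PROOF OF THE GOLIKOV–EVTUŠENKO THEOREM ON LOCAL CONVERGENCE OF MULTIPLIER METHODS

$\boxed{\mathbf{1.}}$ Let $f:E_n\to E_1$ and $g:E_n\to E_m$ be mappings of Euclidean spaces. We treat together the two problems

$$\min\{f(x): g(x)=0\}, \tag{1}$$

$$\min\{f(x): g(x)\le 0\}. \tag{2}$$

Let $(x_*,p_*)$ be a Kuhn–Tucker point. Thus $x_*$ is feasible and $f_x(x_*)+g_x(x_*)p_*=0$, where the columns of $g_x$ are the gradients of the $g^i$. In problem (2) we also have $p_*^i\ge0$ and $p_*^ig^i(x_*)=0$ for every $i$.

Given a function $\varphi(t,a)$ of two real variables and a number $\tau>0$, Golikov and Evtušenko [1] minimize the generalized Lagrangian

$$H(x,p)=f(x)+\frac1\tau\sum_{i=1}^m\varphi(\tau g^i(x),p^i)$$

over $x$. The minimizer $x(p)$ then determines the next multiplier:

$$p_{s+1}=T(p_s),\qquad T(p)=\varphi_g(\tau g(x(p)),p). \tag{3}$$

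The subscripts $g$ and $p$ on $\varphi$ mean differentiation in its first and second arguments. On vector arguments the derivatives act componentwise, so that $\varphi_g$ is a vector and $\varphi_{gg}$, $\varphi_{gp}$ are diagonal matrices. In the notation of [1], $T(p)=\Phi(p)+p$.

The main result of [1] is Theorem 3, which is stated there without proof. Under second-order conditions, it gives an explicit threshold for $\tau$ beyond which the spectrum of $T_p(p_*)$ lies inside the unit circle. We prove it using only the diagonalization of a symmetric matrix and one application of the implicit function theorem. Earlier arguments are discussed in § 5.

$\boxed{\mathbf{2.}}$ Put $B=\{i:g^i(x_*)=0\}$, and number the constraints so that $B=\{1,\dots,q\}$. In problem (1), $q=m$. Let $A$ be the matrix with columns $g^i_x(x_*)$, $i\in B$, and let

$$L=f_{xx}(x_*)+\sum_{i=1}^m p_*^i\,g^i_{xx}(x_*).$$

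As the formulas of [1] presuppose, $f$ and $g$ have second derivatives near $x_*$, and $\varphi$ has continuous second derivatives near the points $(\tau g^i(x_*),p_*^i)$. Written out for the function $\varphi(\tau t,a)/\tau$ that enters $H$, the conditions of [1] are as follows.

$\mathbf A_1$ (for problem (1)). The function $\varphi$ is of class $C^1$, and $\varphi_g(t,a)=a$ if and only if $t=0$.

$\mathbf A_2$ (for problem (2)). For $a\ge0$ we have $\varphi_g(t,a)\ge0$, and $\varphi_g(t,a)=a$ if and only if either $t=0$, or $t<0$ and $a=0$.

$\mathbf A_3$. For $i\in B$ we have $d_i=\varphi_{gg}(0,p_*^i)>0$ and $\varphi_{gp}(0,p_*^i)=1$. For $j\notin B$ we have $\varphi_{gg}(\tau g^j(x_*),0)=0$, and the number $c_j=\varphi_{gp}(\tau g^j(x_*),0)$ lies in $(0,1)$.

$\mathbf A_4$. The function $H$ is of class $C^2$ near $(x_*,p_*)$, the matrix $A$ has rank $q$, and $z^\top Lz>0$ whenever $A^\top z=0$, $z\ne0$.

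Set $D=\operatorname{diag}(d_i)$ and $C=\operatorname{diag}(c_j)$, omitting empty blocks when $q=0$ or $q=m$. For nonsingular $L$, let $\mu_1,\dots,\mu_q$ be the eigenvalues of $DA^\top L^{-1}A$. They do not depend on $\tau$, and we shall see that they are real and nonzero. Put $\bar\tau=0$ if they are all positive. Otherwise put $\bar\tau=-2/\alpha$, where $\alpha$ is the negative eigenvalue nearest to zero.

**Theorem** ([1], Theorem 3). *Suppose that $L$ is nonsingular, that $\mathbf A_3$, $\mathbf A_4$ and the appropriate one of $\mathbf A_1$, $\mathbf A_2$ hold, and that $\tau>\bar\tau$. Then there is an open ball $U$ centered at $x_*$ in which $H(\cdot,p)$ has a unique minimizer $x(p)$ for all $p$ near $p_*$. The functions $x(p)$ and $T(p)$ are continuously differentiable, with $x(p_*)=x_*$ and $T(p_*)=p_*$. The eigenvalues of $T_p(p_*)$ are*

$$\frac1{1+\tau\mu_i}\quad(i\in B),\qquad c_j\quad(j\notin B), \tag{4}$$

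*and each of them has modulus less than one.*

These conclusions are the "conditions of Theorem 1" asserted in [1]. They imply local convergence of (3) by Ostrowski's theorem ([2], 10.1.3): a fixed point at which a mapping has a derivative of spectral radius less than one attracts all iterations starting near it.

Our statement makes two conventions explicit: the minimum is taken near $x_*$, and $\mathbf A_3$ refers to the rescaled function. We show in § 4 that the assertion of [1] is false if either is abandoned.

$\boxed{\mathbf{3.}}$ **Proof.** By $\mathbf A_1$, or by $\mathbf A_2$ and complementarity, $\varphi_g(\tau g(x_*),p_*)=p_*$. Put $N=AD^{1/2}$. From $H_x=f_x+g_x\varphi_g(\tau g,p)$ and $\mathbf A_3$ we obtain

$$H_x(x_*,p_*)=0,\qquad K:=H_{xx}(x_*,p_*)=L+\tau NN^\top .$$

We first show that $K$ is positive definite. The symmetric matrix $N^\top L^{-1}N=D^{-1/2}(DA^\top L^{-1}A)D^{1/2}$ has the eigenvalues $\mu_i$, which are therefore real. Take corresponding orthonormal eigenvectors $u_1,\dots,u_q$, and put $v_i=L^{-1}Nu_i$. Then $v_i\neq0$, since $N$ has rank $q$, and

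$$N^\top v_i=\mu_iu_i,\qquad Kv_i=(1+\tau\mu_i)Nu_i. \tag{5}$$

If $\mu_i$ were zero, we would have $A^\top v_i=0$ and $v_i^\top Lv_i=v_i^\top Nu_i=0$, contrary to $\mathbf A_4$. Hence each $\mu_i$ is either positive or at most $\alpha$, and $\tau>\bar\tau$ gives

$$1+\tau\mu_i>1\ \text{ if }\mu_i>0,\qquad 1+\tau\mu_i<-1\ \text{ if }\mu_i<0. \tag{6}$$

The vectors $N^\top v_i=\mu_iu_i$ form a basis of $E_q$, so every $x\in E_n$ can be written as $x=z+\sum t_iv_i$ with $N^\top z=0$. By (5), $z^\top Kv_i=0$, and $v_k^\top Kv_i=0$ for $k\ne i$. Consequently

$$x^\top Kx=z^\top Lz+\sum_{i=1}^q\mu_i(1+\tau\mu_i)\,t_i^2. \tag{7}$$

By $\mathbf A_4$ and (6), this is positive for $x\ne0$.

The implicit function theorem now gives a $C^1$ solution $x(p)$ of $H_x(x,p)=0$ with $x(p_*)=x_*$. For $x$ in a small ball $U$ about $x_*$ and $p$ near $p_*$, the matrix $H_{xx}$ remains positive definite. Thus $x(p)$ is the unique minimizer of $H(\cdot,p)$ in $U$. By (3), $T$ is of class $C^1$ and $T(p_*)=p_*$.

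It remains to find the spectrum of $J=T_p(p_*)$. The equation $H_x=0$ reads

$$f_x(x(p))+g_x(x(p))\,T(p)=0. \tag{8}$$

Differentiate (8) and the definition of $T$ at $p_*$, writing $Y=x_p(p_*)$:

$$LY+g_xJ=0,\qquad J=\tau\varphi_{gg}\,g_x^\top Y+\varphi_{gp}.$$

Here $\varphi_{gg}=\operatorname{diag}(D,0)$ and $\varphi_{gp}=\operatorname{diag}(I,C)$ by $\mathbf A_3$. Substituting $Y=-L^{-1}g_xJ$ into the second equation gives

$$\begin{pmatrix}I+\tau DA^\top L^{-1}A&*\\0&I\end{pmatrix}J=\begin{pmatrix}I&0\\0&C\end{pmatrix}. \tag{9}$$

The right side is nonsingular, and hence so is the first factor on the left. Therefore $J$ is block triangular, with diagonal blocks $(I+\tau DA^\top L^{-1}A)^{-1}$ and $C$. Its eigenvalues are the numbers (4), whose moduli are less than one by (6) and $\mathbf A_3$. $\blacksquare$

$\boxed{\mathbf{4.}}$ We add three remarks on the statement. None of them is needed for the proof.

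The threshold is exact. Let $0<\tau\le\bar\tau$, with the other hypotheses unchanged. The derivation of (9) applies to any differentiable family $x(p)$ of stationary points of $H$ with $x(p_*)=x_*$. If such a family exists, then $1/(1+\tau\alpha)$ is an eigenvalue of $J$. Its modulus is at least one, because $-1\le1+\tau\alpha<1$.

The minimum cannot in general be taken over all of $E_n$. In problem (1) with $n=m=1$, let $f(x)=x^2/2-x^4$, $g(x)=x$ and $\varphi(t,a)=at+t^2/2$. All the hypotheses hold at $(0,0)$, with $\bar\tau=0$, yet $H(\cdot,p)$ is unbounded below for every $\tau$ and $p$. However, any global minimizer lying in $U$ equals $x(p)$, and $x(p)$ is a global minimizer whenever $H(\cdot,p)$ is convex.

Rescaling affects $\mathbf A_3$ only through the inactive constraints. It is thus immaterial in problem (1), and also for $\varphi=t_+^4+ae^t$, where $t_+=\max(0,t)$. In general it matters. The function

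$$\varphi(t,a)=t_+^4+a\int_0^t\exp\bigl(r[(r+2)^2+a^2]\bigr)\,dr$$

satisfies $\mathbf A_2$. Use it to minimize $(\xi^2+\eta^2)/2-\xi$ subject to $\xi\le0$ and $\eta-1\le0$. Then $x_*=0$, $p_*=(1,0)$, $L=I$, $\mu_1=5$, $\bar\tau=0$, and $c_2=\exp(-\tau(2-\tau)^2)$. All the hypotheses hold for the unscaled function, that is, for $\tau=1$. For $\tau=2$, however, the last row of $J$ is $(0,1)$, so $1$ is an eigenvalue.

$\boxed{\mathbf{5.}}$ The closest earlier argument known to me is that of Bertsekas ([3], § 2.2). For equality constraints and quadratic $\varphi$, he obtains the same threshold in terms of the Hessian of the perturbed optimal value, together with estimates for variable $\tau$ that are not at issue here. His route uses the Finsler–Debreu lemma to make $K$ positive definite for large $\tau$, a sensitivity theorem to construct the optimal value function, and a matrix inversion identity to handle $K^{-1}$. General functions $\varphi$ are studied in [4] and in [5], Chapter 4. My account of [3] and [5] is from recollection, and I have not seen the text of [4].

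The proof in § 3 dispenses with all three of these tools. Identity (7) establishes definiteness directly at the given $\tau$, with no compactness argument and no descent from large values of the parameter. Equation (9) is obtained without inverting $K$, and it covers active and inactive constraints at once. The inequalities (6) serve both purposes: the sign of $1+\tau\mu_i$ gives the minimum, and its modulus gives the convergence.

The individual ingredients have precedents. For quadratic problems with linear constraints and positive definite $L$, the factors $1/(1+\tau\mu_i)$ come from the eigenvector analysis of Fortin and Glowinski ([6], Chapter 1). Park ([7], § 5) gives a short variational treatment of such problems that also allows positive semidefinite $L$. Negative $\mu_i$ do not arise in those settings. The splitting behind (7), into a subspace and its $L$-conjugate complement, is standard in the theory of inertia (see [8]). Relation (8) is classical for multiplier methods, and reading it as an implicit equation for the new multiplier underlies Rockafellar's proximal interpretation [9] of the convex case.
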